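# Sparse Recovery with Tuning-Free Compressed Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum estimator recovers a nonnegative signal in $\mathbb R^N$ in one scan from $M=CK\log(N/\delta)$ measurements. The very sparse design of Li, Zhang and Zhang essentially has $C\le e$, but its density must be tuned to $K$. Their dense $\alpha$-stable design needs no tuning, but its constant diverges as $\alpha\to1$. We determine the best constant that one nonnegative design can achieve for all $K$ in a range $[K_-,K_+]$, where $K$ bounds $\sum_i(x_i/\epsilon)^\alpha$ and $\epsilon$ is the precision. We assume that the range lies in $[\sqrt M\log M,\ M/\log^2M]$, that $T=\log(K_+/K_-)\to\infty$, and that $N\ge M\log M$.

For fixed $0<\alpha<1$, the optimal constant converges to an explicit integral expression in the maximally-skewed stable law, and a stratified version of that law attains it. At $\alpha=1/2$ it is about $0.857$, compared with $\pi/2$ for the dense design. At the endpoints no bounded constant is possible. The optimum is $(6/\pi^2+o(1))T$ for exactly sparse signals and $(1+o(1))T/\log T$ for $\alpha=1$.

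At $\alpha=1$ the obstruction is one-sided error itself. When $\log N\ge 3M/K_-$, every real design with any decoder that never underestimates has $C=\Omega(T^{1/50})$, whereas a two-sided decoder achieves $C=O(1)$.

## 1 Introduction

Li, Zhang and Zhang [1] recover a signal $x\ge0$ from the non-adaptive measurements

$$y_j=\sum_{i=1}^N x_ia_{ij},\qquad j=1,\dots,M,$$

using the minimum estimator

$$\hat x_i=\min_{j:\,a_{ij}>0}\ y_j/a_{ij},$$

where an empty minimum is $+\infty$. This estimator never underestimates.

In [1], the entries are maximally-skewed $\alpha$-stable and each is kept with probability $\gamma$. About $eK\log(N/\delta)$ measurements then suffice for any $K$-sparse signal and any $\alpha\in(0,1)$, provided $\gamma=1/K$. The dense design of [2] has no such parameter, so one matrix serves every sparsity and precision. Its constant, however, grows like $1/(1-\alpha)$. We ask how far the two advantages can be combined.

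A *design* is any random matrix $A=(a_{ij})$, with arbitrary dependence among its entries. It is nonnegative except in Section 4. For $0\le\alpha\le1$, define the error probability

$$p_\alpha(K)=\sup\Big\{\Pr(\hat x_i>x_i+\epsilon):\ i\le N,\ x\ge0,\ \epsilon>0,\ \sum_t(x_t/\epsilon)^\alpha\le K\Big\}.$$

Here $\alpha$ describes the signal class. We set $0^0=0$, so $\alpha=0$ gives the $K$-sparse signals with arbitrary amplitudes. The case $\alpha=1$ asks for error at most $\|x\|_1/K$.

A design *has constant $C$* if

$$p_\alpha(K)\le e^{-M/(CK)}\qquad\text{for every }K\in[K_-,K_+].\tag{1}$$

By the union bound, all coordinates are then recovered with probability $1-\delta$ whenever $M\ge CK\log(N/\delta)$. Let $C^*_\alpha$ be the infimum of $C$ over all designs. Throughout, $\alpha$ is fixed, $M\to\infty$, and

$$\sqrt M\log M\le K_-<K_+\le \frac M{\log^2M},\qquad T=\log\frac{K_+}{K_-}\to\infty,\qquad N\ge M\log M.\tag{2}$$

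For $0<\alpha<1$, let $S$ be the positive stable variable with Laplace transform $\exp(-\Gamma(1-\alpha)\lambda^\alpha)$. It is a constant multiple of the $S(\alpha,1,1)$ variable used in [1]. Put

$$g_\alpha(t)=-\log\Pr(tS^\alpha>1),\qquad c(\alpha)=\int_0^\infty g_\alpha(t)\,dt .$$

**Main Result 1.** Under (2), $C_\alpha^*\to1/c(\alpha)$ for every $0<\alpha<1$. The optimum is attained by giving each coordinate a random permutation of the quantiles of $S$.

**Main Result 2.** Under (2),

$$C_0^*=(1+o(1))\frac{6T}{\pi^2},\qquad C_1^*=(1+o(1))\frac T{\log T}.$$

In particular, a bound like the worst-case bound $eK\log(N/\delta)$ of [1] cannot hold without tuning. Over the widest range in (2), the price at $\alpha=1$ is $\Theta(\log M/\log\log M)$.

**Main Result 3.** Assume (2), $\alpha=1$ and $\log N\ge3M/K_-$. Every real design, with any decoder that never underestimates, has $C=\Omega(T^{1/50})$. If underestimates are allowed, a bounded constant is possible.

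For a single $K$, the Count-Min sketch [3] has constant $e+o(1)$ for every $\alpha\in[0,1]$. Stacking one sketch for each dyadic $K$ gives $O(T)$. Ting [4] studies how to tune Count-Min from data. Bounds valid at many confidence levels at once are known for two-sided Count-Sketch [5], and the same question has been studied for mean estimation [6]. The closest lower bound for general one-sided sketches is that of Indyk, Narayanan and Woodruff [7]. It treats one precision at a time and gives $M=\Omega(K)$ in the $\ell_1$ case. We know of no earlier lower bound on the constant in (1) that grows with the range.

Several of our tools are borrowed. Permuting quantiles is Latin hypercube sampling [8], and its benefit parallels that of constant column weights in group testing [9]. Lower bounds through positive correlation appear in [10], and summing the contribution of a test over sparsity scales appears in [11]. Our hard signal for $0<\alpha<1$ is a Poisson version of a Zipf signal, a standard test case for sketches [12].

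## 2 A Comparison of Constants

One measurement of the dense i.i.d. design succeeds, in the worst case and for large $K$, with probability about $E[S^{-\alpha}]/K$. Moreover

$$E[S^{-\alpha}]=\int_0^\infty\big(1-e^{-g_\alpha(t)}\big)\,dt=\frac{\sin\pi\alpha}{\pi\alpha}.$$

Its constant is therefore $\pi\alpha/\sin\pi\alpha$, which agrees with the values $1$ and $\pi/2$ in [2]. Stratification replaces the integrand $1-e^{-g_\alpha}$ by the larger $g_\alpha$. Theorem 1 shows that nothing more can be gained.

| Signal class | Earlier tuning-free design | Optimal constant |
|---|---|---|
| $\alpha=0$ | $O(T)$, stacked Count-Min | $6T/\pi^2$ |
| $\alpha\to0+$ | $1$, dense | $6/\pi^2\approx0.608$ |
| $\alpha=1/2$ | $\pi/2\approx1.571$, dense | $\approx0.857$ |
| $\alpha\to1-$ | $1/(1-\alpha)$, dense | $1/\big((1-\alpha)\log\frac1{1-\alpha}\big)$ |
| $\alpha=1$ | $O(T)$, stacked Count-Min | $T/\log T$ |

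The middle value is a numerical evaluation of $1/c(1/2)$, where $c(1/2)=-\frac2{\sqrt\pi}\int_0^\infty\log\operatorname{erf}(z)\,dz$.

## 3 Analysis

We use the series representation $S=\sum_k\Gamma_k^{-1/\alpha}$, where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. Let

$$g(t)=-\log(1-e^{-t}),\qquad\text{so that}\qquad\int_0^\infty g=\pi^2/6 .$$

Both $g$ and $g_\alpha$ are decreasing. Since $S^\alpha\ge1/\Gamma_1$, we have $g_\alpha\le g$.

### 3.1 Error Probability

The *permutation design* of a list $q_1,\dots,q_M\ge0$ has entries $a_{ij}=q_{\pi_i(j)}$, where the $\pi_i$ are independent uniform permutations.

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent uniform draws from the list. The permutation design satisfies*

$$\Pr(\hat x_i>x_i+\epsilon)\le\prod_{r:\,q_r>0}\Pr\Big(\sum_{t\ne i}x_tX_t>\epsilon q_r\Big).$$

**Proof:** See Appendix A. □

For the lower bounds we use a random signal, independent of the design. Fix $b\ge0$ and a finite measure $\nu$ on $(0,\infty)$. Independently for each $t$, let $x_t$ be $b/N$ plus the sum of the points of a Poisson process with intensity $\nu/N$.

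Given $A$, mark one largest entry of each measurement $j$. Let $\mu_j$ put mass $1/N$ on each positive unmarked entry of that measurement. Define

$$Z_j=b\int a\,\mu_j(da)+\sum_{(z,a)}za,$$

where the sum is over a Poisson process with intensity $\nu\times\mu_j$.

**Lemma 2.** *Let $K\in[K_-,K_+]$, and suppose $p_\alpha(K)\le\omega e^{-M/(CK)}$ with $\omega\ge1$ and $C\ge1/2$. Suppose the random signal violates $\sum_t(x_t/\epsilon)^\alpha\le K$ with probability at most $e^{-2M/K_-}$. Then*

$$\frac M{CK}-\log(3\omega)\le\frac N{N-M}\,E_A\sum_{j=1}^M\int-\log\Pr(Z_j>\epsilon a)\,\mu_j(da).\tag{3}$$

**Proof:** See Appendix A. □

**Remark:** Definition (1) corresponds to $\omega=1$. The lower-bound proofs of Theorems 1–3 use only that $K_+\log(3\omega)=o(M)$. So if $K_+\log N=o(M)$, we may take $\omega=N$. The same constants are then optimal for the weaker requirement that all coordinates be recovered with probability $1-\delta$ whenever $M\ge CK\log(N/\delta)$.

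### 3.2 Sample Complexity when $0<\alpha<1$

**Theorem 1.** *Under (2), $C^*_\alpha\to1/c(\alpha)$ for each fixed $\alpha\in(0,1)$. The limit is attained by the permutation design with $\Pr(S>q_r)=r/M$ for $r\le M(\log K_-)/K_-$ and $q_r=0$ otherwise.*

**Proof:** See Appendix B. □

**Remark:** The lower bound puts the stable law on the signal. A Poisson–Zipf signal makes every measurement look stable at the scales that matter, whatever its entries are. Each measurement can then contribute at most about $c(\alpha)$ to the error exponent integrated over all precisions.

**Lemma 3.** *As $\alpha\to0+$, $c(\alpha)\uparrow\pi^2/6$. As $\alpha\to1-$, $c(\alpha)\sim(1-\alpha)\log\frac1{1-\alpha}$.*

**Proof:** See Appendix B. □

### 3.3 Worst-Case Sample Complexity

The worst-case bound in [1] makes no assumption on the nonzero amplitudes. This is our class $\alpha=0$.

**Theorem 2.** *Under (2), $C_0^*=(1+o(1))\,6T/\pi^2$.*

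**Proof:** See Appendix C. □

### 3.4 Sample Complexity when $\alpha=1$

**Theorem 3.** *Under (2), $C_1^*=(1+o(1))\,T/\log T$. With $\beta=1/(T+2)$, this is attained by the permutation design*

$$q_r=\min\{\beta M/r,\ 2K_+\}\ \ \text{if }\beta M/r\ge K_-,\qquad q_r=0\ \ \text{otherwise}.$$

**Proof:** See Appendix D. □

**Remark:** This design beats stacked Count-Min by a factor of order $\log T$, because each measurement serves all scales. At any one scale, a sufficiently large entry fails with probability $T^{-1+o(1)}$, rather than with constant probability.

## 4 Complexity Analysis for General Decoders

We now allow real entries and any decoder, with no computational limit. A decoder is *one-sided* if $\hat x_i\ge x_i$ for all $i$, all $x\ge0$ and every realization of the randomness. The decoder may know $K_-$ and $K_+$. We keep the definition of $p_1(K)$.

**Theorem 4.** *There is an absolute constant $b_0>0$ with the following property. Assume (2) and $\log N\ge3M/K_-$. For large $M$, every real design with a one-sided decoder that satisfies (1) for $\alpha=1$ has $C\ge b_0T^{1/50}$.*

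**Proof:** See Appendix E. □

**Remark:** The proof shows that an average of randomly sampled coordinate vectors of the design cannot carry much information at many scales. At a scale where it carries little, the measurements are often consistent with a nonnegative signal that has one extra large coordinate. A one-sided decoder must report that coordinate.

One-sidedness is necessary for this conclusion. The next result combines Cauchy sketches [13] with the interval-intersection method of [6].

**Theorem 5.** *Under (2), for large $M$, there are a real design and a decoder such that*

$$\Pr\big(|\hat x_i-x_i|>\|x\|_1/K\big)\le e^{-M/(200K)}$$

*for all $x\ge0$, all $i$ and all $K\in[K_-,K_+]$.*

**Proof:** See Appendix F. □

## 5 Conclusion

In the regime (2), we have found the optimal tuning-free constant of the minimum estimator for every $\alpha\in[0,1]$. For $0<\alpha<1$, the maximally-skewed stable law is optimal once it is stratified. At $\alpha=0$ and $\alpha=1$, tuning as in [1] is necessary for a bounded constant.

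Two gaps remain. The exponent $1/50$ in Theorem 4 is not optimized, and we do not know whether $T/\log T$ is optimal among all one-sided decoders. We also do not determine the exact constants for ranges extending below $\sqrt M\log M$.

## Appendix A: Proofs of Lemmas 1 and 2

The event $\hat x_i>x_i+\epsilon$ occurs exactly when

$$\sum_{t\ne i}x_ta_{tj}>\epsilon a_{ij}\qquad\text{for every }j\text{ with }a_{ij}>0.\tag{4}$$

**Lemma 1.** We use the following facts on negative association (NA) from [14]:

- A uniformly permuted list is NA.
- Unions of independent NA families are NA.
- Increasing functions of disjoint subfamilies of an NA family are NA.
- NA variables satisfy $\Pr(V_j>v_j\ \forall j)\le\prod_j\Pr(V_j>v_j)$.

Condition on $\pi_i$. The left sides of (4) are NA, and each has the law of $\sum_{t\ne i}x_tX_t$. The lemma follows.

**Lemma 2.** Fix $A$. Let $G$ be the set of coordinates marked in no measurement, so that $|G|\ge N-M$.

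For $i\in G$, the events in (4) are increasing in the independent variables $x_t$. By Harris's inequality, their intersection has probability at least the product of their probabilities.

The $x_t$ are also identically distributed. Hence $\sum_{t\neq i}x_ta_{tj}$ stochastically dominates the sum that omits the marked entry instead of entry $i$. That sum has the law of $Z_j$. Therefore

$$-\log\Pr{}_x(\hat x_i>x_i+\epsilon)\le\sum_{j:\,a_{ij}>0}-\log\Pr(Z_j>\epsilon a_{ij}).$$

Let $\bar p$ be the error probability averaged over $A$, $x$ and a uniform $i\in G$. By Jensen's inequality, $-\log\bar p$ is at most the right side of (3). On the other hand,

$$\bar p\le\frac N{N-M}\,p_\alpha(K)+e^{-2M/K_-}\le3\omega e^{-M/(CK)}.$$

This proves (3). □

In the applications below we may assume $C\ge1/2$. Increasing $C$ preserves (1), and each claimed lower bound exceeds $1/2$. Each signal will violate its class constraint with probability $e^{-\Omega(K_-)}$. This suffices for Lemma 2, since $M/K_-=o(K_-)$.

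## Appendix B: Proofs of Theorem 1 and Lemma 3

**Upper bound.** Scale so that $\epsilon=1$. A uniform draw from the list is stochastically dominated by $S$. By stability, $\sum_{t\neq i}x_tX_t$ is dominated by $K^{1/\alpha}S$. Lemma 1 gives

$$-\log p_\alpha(K)\ge\sum_{r\le M(\log K_-)/K_-}g_\alpha(Kq_r^{-\alpha}).$$

Since $r/M=\Pr(S>q_r)\ge1-\exp(-q_r^{-\alpha})$, we have

$$q_r^{-\alpha}\le r/(M-r)=(1+o(1))\,r/M .$$

Comparing the sum with an integral, uniformly for $K\in[K_-,K_+]$,

$$-\log p_\alpha(K)\ge(1-o(1))\frac MK\int_{2K/M}^{\log K_-}g_\alpha=(c(\alpha)-o(1))\frac MK .$$

**Lower bound.** Fix $\eta\in(0,1)$ and $J\ge2$. Put

$$H=J^2,\qquad T'=T+2\log H,\qquad s_\pm=\frac{K_\pm}{(1+\eta)T'}.$$

Take $b=0$. Let $\nu$ be the image of Lebesgue measure on $[s_-/H,\,Hs_+]$ under $s\mapsto s^{-1/\alpha}$.

By subadditivity, $\sum_tx_t^\alpha$ is at most the sum of $1/s$ over a unit-rate Poisson process on this interval. That sum has mean $T'$ and terms at most $H/s_-$. By Chernoff's bound, it exceeds $(1+\eta)T'$ with probability at most $\exp(-\eta^2K_-/(6H))$.

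For each $s\in[s_-,s_+]$, apply Lemma 2 with $\epsilon=s^{-1/\alpha}$ and $K=(1+\eta)T's$. Integrating over $s$ gives

$$\frac{MT}{C(1+\eta)T'}-o(M)\le\frac N{N-M}E_A\sum_jF_j,\tag{5}$$

where

$$F_j=\int_{s_-}^{s_+}\!\!\int-\log\Pr(Z_j>s^{-1/\alpha}a)\,\mu_j(da)\,ds .$$

We claim that $F_j\le c(\alpha)+e_J$, where $e_J\to0$ as $J\to\infty$ and $e_J$ depends only on $J$ and $\alpha$. The theorem then follows from (5) by letting $M\to\infty$, then $J\to\infty$ and $\eta\to0$.

To prove the claim, change variables to $u=a^\alpha/s$. Let $\rho$ be the image of $ds\times\mu_j$ with $s\in[s_-,s_+]$. Let $\Lambda$ be its image with $s\in[s_-/H,Hs_+]$. Then $Z_j$ is the sum of $v^{1/\alpha}$ over the points $v$ of a Poisson process with intensity $\Lambda$, and

$$F_j=\int\ell\,d\rho,\qquad \ell(u)=-\log\Pr(Z_j>u^{1/\alpha}).$$

The measure $\rho$ has density $f(u)/u^2$, where

$$f(u)=\int a^\alpha\,\mathbf 1\{a^\alpha/u\in[s_-,s_+]\}\,\mu_j(da).$$

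The measure $\Lambda$ has density $\bar f(u)/u^2$, defined in the same way with the larger interval. Thus

$$\bar f(v)\ge f(u)\qquad\text{whenever }1/H\le v/u\le H.\tag{6}$$

A single point above $u$ forces $Z_j>u^{1/\alpha}$, so

$$\ell(u)\le g(\Lambda(u,\infty))\le g(\rho(u,\infty)).\tag{7}$$

Let $u_1=\inf\{u>0:\Lambda(u,\infty)\le\sqrt J\}$. We split the integral into three parts.

*Part 1: $u<u_1$.* By (7) and $\rho\le\Lambda$, this part is at most $\int_{\sqrt J}^\infty g$.

*Part 2: $u>Ju_1$.* By (6),

$$\rho(Ju_1,\infty)\le\int_{Ju_1}^\infty\frac{\bar f(u/J)}{u^{2}}\,du=\frac{\Lambda(u_1,\infty)}J\le J^{-1/2}.$$

By (7), this part is at most $\int_0^{J^{-1/2}}g$. If $u_1=0$, it is the whole integral.

*Part 3: $u_1\le u\le Ju_1$.* Let $f^*$ be the supremum of $f$ on this interval. We may assume $f^*>0$. For each $u$ in the interval, (6) gives $\bar f\ge f^*$ on $[u/J,uJ]$.

Define $g_{\alpha,J}(t)=-\log\Pr(\sum w^{1/\alpha}>1)$, where the sum is over a Poisson process with intensity $tw^{-2}dw$ on $[1/J,J]$. Rescaling by $u$ shows that $\ell(u)\le g_{\alpha,J}(f^*/u)$. So this part is at most

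$$\int_0^\infty g_{\alpha,J}(f^*/u)\,\frac{f^*}{u^2}\,du=\int_0^\infty g_{\alpha,J}(t)\,dt .$$

Without the truncation to $[1/J,J]$, the points are $t/\Gamma_k$. Hence $g_{\alpha,J}\downarrow g_\alpha$. Also $g_{\alpha,J}(t)\le g(t/2)$. By dominated convergence, the last integral tends to $c(\alpha)$.

The bounds in Parts 1 and 2 tend to zero, which proves the claim. □

**Lemma 3.** The variable $S^\alpha$ is the $\ell_{1/\alpha}$ norm of the sequence $(1/\Gamma_k)$. It decreases to $1/\Gamma_1$ as $\alpha\downarrow0$, so $g_\alpha\uparrow g$. This gives the first assertion.

For the second, put $\Delta=1-\alpha$ and fix $\eta\in(0,1)$. The variable $t^{1/\alpha}S$ is the sum of a Poisson process with intensity $t\alpha z^{-\alpha-1}dz$. The number of points above $1$ is Poisson with mean $t$. Independently, the other points have a sum with mean $t\alpha/\Delta$ and variance at most $t$.

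For $t\le(1-\eta)\Delta$, Chebyshev's inequality gives $e^{-g_\alpha(t)}\le t+t/\eta^2$. Hence

$$c(\alpha)\ge(1-\eta)\Delta\log\frac{\eta^2}{2\Delta}.$$

For $t\ge t_0=(1+\eta)\Delta/\alpha$, the same inequality gives

$$1-e^{-g_\alpha(t)}=O_\eta(e^{-t}\Delta^2/t),$$

which is below $1/2$ for small $\Delta$. Therefore

$$c(\alpha)\le\int_0^{t_0}g+O_\eta\big(\Delta^2\log(1/\Delta)\big)=(1+\eta+o(1))\,\Delta\log(1/\Delta).$$

Let $\eta\to0$. □

## Appendix C: Proof of Theorem 2

**Upper bound.** Put $H=\log T$ and $W=M/(T+2\log H+1)$. For every integer $r\in[W/(HK_+),\,HW/K_-]$, use an independent hash table of width $w_r=\lfloor W/r\rfloor$. Each coordinate has entry $1$ in one uniformly random cell of each table. The widths sum to at most $M$.

The estimate of $x_i$ is exact if, in some table, its cell contains no other nonzero coordinate. Table $r$ fails with probability at most $1-(1-1/w_r)^K$. Since $\min_rw_r\to\infty$ and $K_+/W\to0$,

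$$-\log p_0(K)\ge\sum_rg\big((1+o(1))Kr/W\big)\ge\Big(\frac{\pi^2}6-o(1)\Big)\frac WK$$

uniformly in $K$. Finally, $W\sim M/T$.

**Lower bound.** Fix $\eta\in(0,1)$. Take $b=0$, and let $\nu$ have mass $(1-\eta)K$ at the point $1$. The signal is $K$-sparse except with probability $e^{-\Omega(K)}$.

Let $\gamma_j$ be the total mass of $\mu_j$, and let $\epsilon\downarrow0$ in (3). For $\epsilon<1$, the integrand is at most $g((1-\eta)K/N)$ on the support of $\mu_j$. So dominated convergence gives

$$\frac M{CK}-\log(3\omega)\le\frac N{N-M}E_A\sum_j\gamma_j\,g\big((1-\eta)K\gamma_j\big).$$

Integrate over $K\in[K_-,K_+]$. Each summand contributes at most $\pi^2/(6(1-\eta))$. Thus

$$\frac TC\le\frac{\pi^2}{6(1-\eta)}+o(1).$$

Let $\eta\to0$. □

## Appendix D: Proof of Theorem 3

**Upper bound.** Scale so that $\epsilon=1$ and $\sum_tx_t\le K$. A uniform draw $X$ from the list satisfies $\Pr(X\ge u)\le\beta/u$ and $\Pr(X>0)\le\beta/K_-$. Consequently

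$$EX\le\beta\big(1+\log(2K_+/K_-)\big)\le1 .$$

The tail bound also gives

$$\sum_t\Pr(x_tX_t>K)\le\beta,\qquad\sum_tE\min(x_tX_t,K)^2\le2\beta K^2 .$$

Put $\eta=1/\log T$. Chebyshev's inequality for the truncated sum yields

$$\Pr\Big(\sum_tx_tX_t>(1+\eta)K\Big)\le\beta+\frac{2\beta}{\eta^2}\le\frac{3\beta}{\eta^2}.$$

The list has $\lfloor\beta M/((1+\eta)K)\rfloor$ entries of size at least $(1+\eta)K$, and $\beta M/K_+\to\infty$. By Lemma 1,

$$-\log p_1(K)\ge(1-o(1))\frac{\beta M}K\log\frac{\eta^2}{3\beta}=(1-o(1))\frac{M\log T}{KT}.$$

**Lower bound.** Fix $\eta\in(0,1/2)$. Take $\epsilon=1$ and $b=(1-2\eta)K$, and let $\nu$ have mass $\eta K/2$ at the point $2$. Then $\|x\|_1\le K$ except with probability $e^{-\Omega(K)}$.

Rescaling a measurement does not change its term in (3). So assume $\int a\,d\mu_j=1$, ignoring measurements with $\mu_j=0$. Then $Z_j\ge b$, and entries $a<b$ contribute nothing. For $a\ge b$, one Poisson point whose entry is at least $a$ forces $Z_j>a$. Hence

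$$\int-\log\Pr(Z_j>a)\,d\mu_j\le\int_{[b,\infty)}g\Big(\frac{\eta K}2\mu_j[a,\infty)\Big)d\mu_j\le\frac{\Psi(w_j(K))}K,$$

where

$$\Psi(w)=\int_0^wg(\eta v/2)\,dv,\qquad w_j(K)=K\,\mu_j[(1-2\eta)K,\infty).$$

The function $\Psi$ is increasing and concave, with $\Psi(w)\sim w\log(1/w)$ as $w\to0$. The normalization of $\mu_j$ gives

$$\int_0^\infty w_j(K)\,\frac{dK}K=\frac1{1-2\eta}.$$

Multiply (3) by $K$, and average it against the probability measure $dK/(TK)$ on $[K_-,K_+]$. By Jensen's inequality,

$$\frac1C-o\Big(\frac1T\Big)\le\frac N{N-M}\,\Psi\Big(\frac1{(1-2\eta)T}\Big)=\frac{(1+o(1))\log T}{(1-2\eta)T}.$$

Let $\eta\to0$. □

## Appendix E: Proof of Theorem 4

In this appendix, $h$ is differential entropy, $I$ is mutual information, and $B\geq 1$ is an absolute constant that may change between lines. The standard Gaussian measure on $\mathbb R^m$ is $\mathsf g$.

We use three standard facts.

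- **Pisier's theorem** [15, Chapter 7]. For every symmetric convex body $D\subset\mathbb R^m$ there is an ellipsoid $\mathcal E$ with the following property. For all $u\ge1$, $\mathcal E$ can be covered by $e^{Bm/u}$ translates of $uD$, and the polar $\mathcal E^\circ$ can be covered by $e^{Bm/u}$ translates of $uD^\circ$.
- **Anderson's inequality.** Translating a symmetric convex set does not increase its $\mathsf g$-measure.
- **The Brascamp–Lieb inequality.** A translate of $\mathsf g$, conditioned on a convex body, has covariance at most the identity.

We also need the implication

$$\mathrm{KL}(Q\|\mathsf g)\le\kappa m\quad\Longrightarrow\quad h(Q)\ge h(\mathsf g)-m(\kappa+\sqrt\kappa).\tag{8}$$

To prove it, let $v=E_Q|X|^2/m$. Then $h(Q)=h(\mathsf g)-\mathrm{KL}+m(v-1)/2$, which settles the case $v\ge1$. If $v<1$, the bound $h(Q)\le h(\mathsf g)+\frac m2\log v$ gives $\mathrm{KL}\ge m(1-v)^2/4$. So $1-v\le2\sqrt\kappa$, and (8) follows.

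### E.1 Averages Carry Little Information at Most Scales

The change of variables below, through the gradient of a log-Laplace transform, follows Klartag [16].

**Lemma 4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^m$. Let $V_1,V_2,\dots$ be i.i.d. and finitely valued, with $E\|V_1\|\le1$, and put $Y_n=\frac1n\sum_{k\le n}V_k$. Let $\mathcal N=\{n_0,2n_0,\dots,2^{L-1}n_0\}$, and assume $t=L^{1/22}\ge2$. There is an independent random vector $\xi$ with a bounded density such that $\|\xi\|\le1/t$ and*

$$\frac1L\sum_{n\in\mathcal N}I(Y_n;Y_n+\xi)\le\frac{Bm}t .$$

**Proof:** Let $D$ be the unit ball. Choose coordinates in which Pisier's ellipsoid is the Euclidean ball of radius $\sqrt m$. Put $P=t^4mD^\circ$.

By Markov's inequality, $\mathsf g(t^2\mathcal E)\ge1-t^{-4}$. Pisier's theorem with $u=t^2$ covers $t^2\mathcal E$ by $e^{Bm/t^2}$ translates of $t^4D$, and likewise of $P$. By Anderson's inequality,

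$$\mathsf g(t^4D)\ge e^{-Bm/t^2},\qquad \mathsf g(P)\ge e^{-Bm/t^2}.$$

*The noise.* Let $\sigma=t^{-5}$ and $\xi=\sigma G$, where $G$ has law $\mathsf g$ conditioned on $t^4D$. Then $\|\xi\|\le1/t$ and $E|\xi|^2\le\sigma^2m$. By (8),

$$h(\xi)\ge h(\mathsf g)+m\log\sigma-Bm/t.\tag{9}$$

*A convex potential.* Let $s=t^{-6}$ and

$$\phi(y)=s^{-2}\log\Big(\frac1{\mathsf g(P)}\int_Pe^{s\langle z,y\rangle}\,d\mathsf g(z)\Big).$$

By symmetry and the definition of $P$, we have $0\le\phi(y)\le t^{10}m\|y\|$.

The Hessian $\nabla^2\phi(y)$ is the covariance of the law $Q_y\propto e^{s\langle z,y\rangle}\mathbf 1_P\,d\mathsf g$. It is positive definite and at most the identity. So $\nabla\phi$ is injective and $1$-Lipschitz.

Since $\phi\ge0$, we also have $\mathrm{KL}(Q_y\|\mathsf g)\le m(\|y\|+B)/t^2$. A Gaussian maximizes entropy for a given covariance, so (8) gives

$$\log\det\nabla^2\phi(y)\ge2\big(h(Q_y)-h(\mathsf g)\big)\ge-Bm(1+\|y\|)/t.\tag{10}$$

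*One scale.* Put $X=Y_n+\xi$ and $v_n=E|\nabla\phi(Y_n)-E\nabla\phi(Y_n)|^2$. We have $E\|X\|\le2$. The change-of-variables formula and (10) give

$$h(X)\le h(\nabla\phi(X))+Bm/t .$$

By the Lipschitz property, $\nabla\phi(X)$ is within $L^2$ distance $\sqrt{v_n}+\sigma\sqrt m$ of a constant. Hence

$$h(\nabla\phi(X))\le h(\mathsf g)+m\log\big(\sigma+\sqrt{v_n/m}\big).$$

Subtracting (9), we obtain

$$I(Y_n;Y_n+\xi)\le m\,t^5\sqrt{v_n/m}+Bm/t.\tag{11}$$

*Summing over scales.* A convex function with a $1$-Lipschitz gradient satisfies

$$\phi(y)\ge\phi(z)+\langle\nabla\phi(z),y-z\rangle+\tfrac12|\nabla\phi(y)-\nabla\phi(z)|^2 .$$

Write $Y_{2n}=(Y_n+Y_n')/2$, with $Y_n'$ an independent copy of $Y_n$. Since $E[Y_n\mid Y_{2n}]=Y_{2n}$,

$$E\phi(Y_n)-E\phi(Y_{2n})\ge\tfrac12E|\nabla\phi(Y_n)-\nabla\phi(Y_{2n})|^2\ge\tfrac18E|\nabla\phi(Y_n)-\nabla\phi(Y_n')|^2=\frac{v_n}4 .$$

Telescoping gives $\sum_{n\in\mathcal N}v_n\le4t^{10}m$. By Cauchy–Schwarz, the average of $t^5\sqrt{v_n/m}$ is at most $2t^{10}/\sqrt L=2/t$. Now average (11). □

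### E.2 Noise That Respects a Cone

Let $\mathcal C\subset\mathbb R^m$ be a pointed polyhedral cone with $\bar a$ in its interior. Write $u\preceq v$ if $v-u\in\mathcal C$. We use a cone version of the exponential noise channel [17].

The function $\psi\mapsto\log\int_{\mathcal C}e^{-\psi(w)}dw+\psi(\bar a)$ is convex on the interior of the dual cone. It diverges at the boundary and at infinity, so it has a minimizer, which we write as $m\theta$.

Let $W$ have density $e^{-m\theta(w)}/\zeta$ on $\mathcal C$. Stationarity gives $EW=\bar a$. Homogeneity gives $\theta(\bar a)=E\theta(W)=1$, so $h(W)=m+\log\zeta$. By Gibbs' inequality, every $\mathcal C$-valued $X$ with a density satisfies

$$h(X)\le h(W)+m\log E\theta(X).\tag{12}$$

**Lemma 5.** *For each integer $k\ge2$ there is a random vector $U$ with $0\preceq U\preceq k\bar a$, $EU=\bar a$ and*

$$h(U)\ge h(W)-\frac{m\log k}{k-1}.$$

**Proof:** Let $\mathcal V(y)$ be the volume of

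$$\Big\{(w_1,\dots,w_{k-1})\in\mathcal C^{k-1}:\ \textstyle\sum_l w_l\preceq y\Big\}.$$

The sum of $k$ independent copies of $W$ has density $\zeta^{-k}e^{-m\theta(y)}\mathcal V(y)$. This density is log-concave by Prékopa's theorem. By Jensen's inequality and (12), its logarithm at the mean $k\bar a$ is at least $-h(W)-m\log k$. Hence

$$\log\mathcal V(k\bar a)\ge(k-1)h(W)-m\log k .$$

Choose $(w_1,\dots,w_{k-1})$ uniformly from this set with $y=k\bar a$, and put $w_k=k\bar a-\sum_{l<k}w_l$. The $k$ vectors are exchangeable. So $U=w_1$ has mean $\bar a$, and subadditivity of entropy gives $(k-1)h(U)\ge\log\mathcal V(k\bar a)$. □

### E.3 Completing the Proof

Fix a realization of the design, and append the measurement $\sum_ix_i$, which the decoder may ignore. Let $A_i\in\mathbb R^{M+1}$ be the vector of entries of coordinate $i$. Work in the span of these vectors, of dimension $m\le M+1$. They generate a pointed cone $\mathcal C$ whose interior contains $\bar a=\frac1N\sum_iA_i$.

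Take $\theta$ as in Section E.2. Use the norm whose unit ball is the convex hull of $\pm\{w\in\mathcal C:\theta(w)=1\}$. Every $y$ can be written as $u-v$ with $u,v\in\mathcal C$ and $\theta(u)+\theta(v)=\|y\|$.

Let $i_1,i_2,\dots$ be independent uniform indices and $V_k=A_{i_k}$. Then $E\|V_1\|\le\theta(\bar a)=1$. Apply Lemma 4 with $n_0=\lceil K_-/6\rceil$ and the largest $L$ for which $6n\le K_+$ throughout $\mathcal N$. For large $M$ we have $L\ge T$.

*Step 1: change the noise.* Put $k=\lceil\sqrt t\,\rceil$ and $R=(U_1-U_2)/k$, where $U_1,U_2$ are independent copies of the vector in Lemma 5. Then $-\bar a\preceq R\preceq\bar a$.

Write $-\xi=u-v$ with $u,v\in\mathcal C$ and $\theta(u),\theta(v)\le1/t$. Data processing, (12) and Lemma 5 give

$$\begin{aligned}I(\xi;R-\xi)&\le h(u+U_1/k)+h(v+U_2/k)-2h(U/k)\\&\le2m\log(1+k/t)+\frac{2m\log k}{k-1}\ \le\ \frac{Bm\log t}{\sqrt t}.\end{aligned}$$

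Since $Y_n+R=(Y_n+\xi)+(R-\xi)$, data processing and subadditivity of entropy give

$$I(Y_n;Y_n+R)\le I(Y_n;Y_n+\xi)+I(\xi;R-\xi).$$

Write $I_n$ for the left side. Recalling that $t=L^{1/22}$, we conclude that

$$\frac1L\sum_{n\in\mathcal N}I_n\le BM\,T^{-1/50}.\tag{13}$$

*Step 2: resample.* We use posterior resampling, as in [18]. Let $\mathbf i=(i_1,\dots,i_n)$ and $O=Y_n+R$. Let $(\mathbf i',R')$ be a conditionally independent copy of $(\mathbf i,R)$ given $O$, with average $Y_n'$. Then $Y_n'=Y_n+R-R'$. So, almost surely, the index $i=i_1'$ satisfies

$$A_i\preceq\sum_{l\le n}A_{i_l}+2n\bar a.\tag{14}$$

Because the $i_l$ are independent and play symmetric roles,

$$I(i_1';\mathbf i)\le I(i_1;O)\le I_n/n .$$

Let $P_A(n)$ be the probability of (14) when $i$ is instead uniform and independent of $\mathbf i$. The event has probability one under the joint law of $(i_1',\mathbf i)$. Data processing for relative entropy therefore gives

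$$\log\frac1{P_A(n)}\le\frac{I_n}n .$$

Combine this with (13), average over $A$, and apply Jensen's inequality. Some deterministic $n\in\mathcal N$ satisfies

$$E_AP_A(n)\ge\exp\big(-BM/(nT^{1/50})\big).$$

*Step 3: the hard signal.* Let

$$x=2\sum_{l\le n}e_{i_l}+\frac{4n}N\mathbf 1,\qquad K=\|x\|_1=6n .$$

This signal is independent of the design. On the event (14), its measurement vector equals $2A_i$ plus a nonnegative combination of $A_1,\dots,A_N$. So some nonnegative signal with $i$-th coordinate at least $2$ has the same measurements. A one-sided decoder must output $\hat x_i\ge2$.

Unless $i\in\{i_1,\dots,i_n\}$, we have $x_i=4n/N<1$. Hence

$$p_1(K)\ge\exp\big(-BM/(KT^{1/50})\big)-K/N .$$

We may assume $C\ge1/2$. The hypothesis on $N$ then gives $K/N\le e^{-2M/K_-}\le e^{-M/(CK)}$. With (1), it follows that

$$\frac1C\le BT^{-1/50}+\frac{K\log2}M .$$

The last term is at most $T^{-2}$ by (2). This proves the theorem. □

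## Appendix F: Proof of Theorem 5

Use one measurement to obtain $\|x\|_1$, and give the other $M-1$ measurements i.i.d. standard Cauchy entries. For fixed $i$,

$$y_j=x_ia_{ij}+\Big(\sum_{t\ne i}x_t\Big)\chi_j,$$

where the $\chi_j$ are standard Cauchy, independent of one another and of the $a_{ij}$.

For each dyadic $w\in[1,M]$, take a median of the ratios $y_j/a_{ij}$ with $|a_{ij}|\ge w$, or $0$ if there are none. Let $\mathcal I_w$ be the closed interval of radius $3\|x\|_1/w$ around it. Output a point of $\bigcap_{w\le w^*}\mathcal I_w$, where $w^*$ is the largest value for which this intersection is nonempty.

Call a selected measurement good if $|\chi_j|\le3$, and bad otherwise. If the good ones outnumber the bad ones, then $x_i\in\mathcal I_w$. We have $\Pr(|a_{ij}|\ge w)\ge1/(2w)$ and $\Pr(|\chi_j|>3)\le1/4$. Therefore

$$\Pr(x_i\notin\mathcal I_w)\le E\,2^{\#\text{bad}-\#\text{good}}\le e^{-(M-1)/(16w)}.$$

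Choose a dyadic $w_0\in[6K,12K)$. If $x_i\in\mathcal I_w$ for all $w\le w_0$, then $w^*\ge w_0$, and the error is at most $6\|x\|_1/w_0\le\|x\|_1/K$. This condition fails with probability at most

$$\sum_{l\ge0}e^{-2^l(M-1)/(192K)}\le e^{-M/(200K)}$$

for large $M$, since $M/K_+\to\infty$. □
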